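# HOW SMOOTH MUST A ROBUST SCORE BE? MINIMAX EXPONENTS FOR REGRESSION AND SPREAD FUNCTIONS AND THEIR DERIVATIVES WHEN RESPONSE CURVES CROSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ individuals has its own response curve, of Hölder smoothness $\beta>1$ in a $d$-dimensional covariate, and is observed once at an independent covariate value. The curves may cross. We study regression and spread functions defined by bounded piecewise polynomial scores whose $\gamma$th derivative is the first to jump. Thus $\gamma=0$ for the median and quartiles, $\gamma=1$ for Huber's scores and $\gamma=2$ for the bisquare. We assume a design density bounded above and below, well identified and nondegenerate estimating equations, and a conditional distribution function with $\nu\ge1$ bounded derivatives in the response. We find the exact minimax exponent for these functions and their derivatives of order $r<\beta$, in the uniform norm and in $L^q$, $1\le q\le2$. Whatever the value of $\nu$, the classical exponent holds for every $\beta$ if and only if $2(\gamma-r)\ge d-1$. Otherwise new exponents appear, and they can differ between the norms. The bounds match up to a factor $n^{o(1)}$. The estimators use the smoothness parameters, and the one for integrated loss requires an exhaustive search.

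*Key words and phrases:* Derivative estimation, influence function, local regression, M-estimation, minimax rate, nonseparable model, regression quantiles.

## 1. Introduction

Robust summaries of the dependence of a response $Y$ on a covariate $X\in[0,1]^d$ are commonly built on the model

$$Y_i=m(X_i)+s(X_i)e_i,\qquad 1\le i\le n,\tag{1.1}$$

with smooth $m$ and $s$ and identically distributed errors independent of the covariates. Under (1.1), individual $i$ follows the smooth curve $m+se_i$, and individuals keep the same ranks at every $x$. Smoothness of individual curves is often plausible, as it is for growth or dose response. Preservation of ranks is much less so. Retaining only the smoothness gives

$$Y_i=G_i(X_i),\qquad 1\le i\le n,\tag{1.2}$$

where the $G_i$ are independent copies of a random function $G$ of smoothness $\beta$, independent of the covariates. The regression and spread functions are still defined, as the solution of

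$$E\Big[\psi\Big\{\frac{Y-m(x)}{s(x)}\Big\}\Big|X=x\Big]=E\Big[\chi\Big\{\frac{Y-m(x)}{s(x)}\Big\}\Big|X=x\Big]=0\tag{1.3}$$

for chosen scores $\psi$ and $\chi$. However, their smoothness is no longer a hypothesis. For example, the median of three crossing lines usually has corners.

Our starting point is Welsh (1996), who estimated $m$, $s$ and their derivatives in (1.1) by local regression quantiles and by local M-estimation. One reason for his second method was that a discontinuous score forces smoothness assumptions on the error distribution. He also found Huber fits to be smoother than median fits, and attributed this to their influence functions. Yet under (1.1) the two methods have the same rates of convergence, so the theory does not say what a smoother score is worth.

We answer this question under (1.2). Let $\gamma$ be the order of the first derivative of the scores that jumps, and let the conditional distribution function have $\nu$ bounded derivatives in $y$. Under the conditions of Section 2, we find the minimax exponent for derivatives of $m$ and $s$ of each order $r<\beta$, for uniform loss and for $L^q$ loss with $1\le q\le2$. There are three main consequences.

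First, the exponent $(\beta-r)/(2\beta+d)$ of Stone (1982) holds for all $\beta$ exactly when $2(\gamma-r)\ge d-1$. This criterion does not involve $\nu$. No fixed amount of smoothness of the distribution can replace smoothness of the score.

Second, uniformly consistent estimation is possible exactly when $r<\gamma+\nu$. With only a bounded conditional density, the gradient of the Huber curve can be estimated at a polynomial rate, and that of the median cannot be estimated uniformly consistently.

Third, integrated loss can be far easier than uniform loss. With a bounded density the median surface is in general only Lipschitz. Nevertheless, as $\beta\to\infty$, its $L^2$ exponent tends to $(d+1)/(4d)$, which exceeds $1/4$ in every dimension.

Existing theory for robust smoothers assumes smoothness of the target itself; see Härdle and Tsybakov (1988), Chaudhuri (1991), Fan, Hu and Truong (1994) and Guerre and Sabbah (2012). Under (1.2) that route gives at best the exponent $1/(d+2)$ for the median surface just described. Dombry, Modeste and Pic (2023) and Schmidt-Hieber and Zamolodtchikov (2024) obtain rates for the whole conditional distribution from its smoothness in $x$. Chai, Fan and Gu (2026) give upper bounds for generative models fitted by neural networks. Model (1.2) is the nonseparable model of econometrics, in which Hoderlein and Mammen (2007) showed that quantile derivatives identify local averages of individual effects. Its linear case is the random coefficient model, whose coefficient density was studied by Beran, Feuerverger and Hall (1996) and Hoderlein, Klemelä and Mammen (2010). These papers do not determine the minimax rates for (1.3) under (1.2).

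We borrow several ideas. Smoothing in the response as well as the covariate appears in Yu and Jones (1998). Our covering bound is a multiscale form of Maurey's sampling argument (Pisier (1981), Barron (1993)). Orthogonal or nearly orthogonal ridge functions were used for lower bounds by Barron (1993), Makovoz (1996) and Siegel and Xu (2024). The added difficulty here is that the targets depend on the conditional distribution along unknown nonsmooth surfaces.

The conditions and procedures are given in Section 2. The results are stated and proved in Section 3, and applied to standard scores in Section 4.

## 2. Robust Multiscale Procedures

Let $\Psi=(\psi,\chi)^T$ be bounded, nonconstant and piecewise polynomial with finitely many knots $u_l$. Away from the knots,

$$\Psi(u)=c+\sum_l\sum_{j=\gamma}^{N}c_{lj}(u-u_l)_+^j,\tag{2.1}$$

where $u_+^0=I(u>0)$. The *order* $\gamma$ of the score is the smallest power that occurs. Let $\Theta\subset R\times(0,\infty)$ be a compact rectangle with $\theta_0=(0,1)$ in its interior. For $\theta=(m,s)\in\Theta$ put

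$$\Lambda(x,\theta)=E\,\Psi[\{G(x)-m\}/s].$$

Write $\|\cdot\|_\beta$ for the Hölder norm on $[0,1]^d$, which involves derivatives up to order $\lceil\beta\rceil-1$. For $\beta>1$, an integer $\nu\ge1$ and $L\ge1$, let $\mathcal P$ be the class of models (1.2) such that

(i) $X$ is independent of $G$ and has a density between $1/L$ and $L$ on $[0,1]^d$;

(ii) $\|\arctan G\|_\beta\le L$ almost surely;

(iii) for each $x$, the distribution function of $G(x)$ has weak derivatives of orders $1,\ldots,\nu$ bounded by $L$; and

(iv) for each $x$, $\Lambda(x,\cdot)$ has a zero $\theta(x)=(m(x),s(x))$ in the interior of $\Theta$, and $|\Lambda(x,\theta)|\ge|\theta-\theta(x)|/L$ on $\Theta$.

The arctangent in (ii) permits heavy tails. For instance, (ii) holds in (1.1), for a suitable $L$ and any error distribution, if $m$ and $s$ are $\beta$-smooth and $s$ is bounded away from zero.

The target $\mathcal T$ is a fixed partial derivative of order $r<\beta$ of either $m$ or $s$. For the lower bounds only, we need the singularity of the score to be present in the influence function of that component:

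(v) There is a distribution $F_0$ with a compactly supported $C^\infty$ density $f_0$ such that $\Lambda_0(\theta)=\int\Psi\{(y-m)/s\}dF_0(y)$ vanishes in $\Theta$ only at $\theta_0$, where its Jacobian $M$ is nonsingular. At some knot $u_0$ with $f_0(u_0)>0$, the $\gamma$th derivative of the component of $M^{-1}\Psi$ corresponding to $\mathcal T$ has a jump.

We verify (v) for the usual scores in Section 4.

The procedures split the score into components at different scales. Let $I$ be a compact interval containing every $m+su_l$ with $\theta\in\Theta$, and let $I_t=I+[-t,t]$. Transform the responses by a smooth increasing function which is the identity on $I_3$ and an affine function of $\arctan y$ in each far tail. This leaves $\Lambda$ unchanged, because $\Psi$ is constant beyond its extreme knots. For the upper bounds we may therefore assume that $\|G\|_\beta\le C$ and that (iii) holds on $I_3$.

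Let $\kappa$ be a $C^\infty$ kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\ldots,N+\nu$. Put $\kappa_\omega(u)=\omega\kappa(\omega u)$ and $\varphi_j=(\kappa-\kappa_{1/2})*(\cdot)_+^j$. Then $\varphi_j$ is the $(\nu-1)$th derivative of a smooth function supported on $[-2,2]$. By telescoping, for $u\ne0$,

$$u_+^j=\{\kappa*(\cdot)_+^j\}(u)+\sum_{\omega=2,4,8,\ldots}\omega^{-j}\varphi_j(\omega u).$$

Consequently

$$\Lambda(x,\theta)=c+\sum_{l,j}c_{lj}s^{-j}\sum_{\omega=1,2,4,\ldots}\omega^{-j}D_{j,\omega}(x,m+su_l),\tag{2.2}$$

where each $D_{j,\omega}$ has the form

$$D_\omega(x,y)=E\,\varphi[\omega\{G(x)-y\}]$$

with $\varphi$ from a finite list of functions in $C_c^\infty(R)$. For $\omega=1$, $\varphi$ is $\kappa*(\cdot)_+^j$ multiplied by a cutoff.

Fix a small $\epsilon>0$, and let $T=n^\epsilon$ and $k=\lceil\beta+1/\epsilon\rceil$. Define

$$\tau=\frac{d-1}{\beta},\qquad \omega_S=n^{1/(2\beta+d-1)},\qquad \delta_\omega=\max\{(\omega^{\tau-2}/n)^{1/4},\ n^{-1/(2+\tau)}\}.$$

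We estimate each $D_\omega$ either by zero or by one of the following two methods.

**• Local polynomial fitting**

Partition $[0,1]^d$ into equal cubes with side between $b/2$ and $b$, where

$$b=T^{-1}\min\{\omega^{-1},(n\omega)^{-1/(2\beta+d)}\}.$$

On each cube and for each $y$, let $\hat D_\omega(\cdot,y)$ be the least squares polynomial of degree less than $k$ for the responses $\varphi\{\omega(Y_i-y)\}$. Set $\hat D_\omega=0$ if some normalised Gram matrix has an eigenvalue outside a fixed, sufficiently wide, compact subinterval of $(0,\infty)$.

**• Fitting in a band around a pilot surface**

This method is used only when

$$\delta:=\delta_\omega<\min\{\omega^{-1},(\omega^{d-1}/n)^{1/2}\}.\tag{2.3}$$

Let $p:[0,1]^d\to I$ be a given Lipschitz function, and let $\mathcal S=\{(x,y):|y-p(x)|\le2T/\omega\}$. Let $\ell_0>\cdots>\ell_{t^*}$ be the consecutive powers of $1/2$ from the largest with $\ell^\beta\le1/\omega$ to the largest with $\ell^\beta\le\delta$. Put $M_t=\lceil\omega\ell_t^{2\beta}/\delta^2\rceil$. An *atom* is a function

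$$M_t^{-1}I(x\in Q)\big(\varphi[\omega\{P(x)-y\}]-\varphi[\omega\{P'(x)-y\}]\big),$$

with the second term omitted when $t=0$. Here $Q$ is a dyadic cube of side $\ell_t$. The polynomials $P,P'$ have degree less than $\beta$, and their coefficients are multiples of $1/n$ bounded by a large constant.

Let $\mathcal N$ consist of all sums of at most $T^2n\omega\delta^2$ atoms, truncated at $\pm C/\omega$ for a large constant $C$. Let $\hat f\in\mathcal N$ minimise

$$\sum_i\int_{|y-p(X_i)|\le2T/\omega}\big[\varphi\{\omega(Y_i-y)\}-f(X_i,y)\big]^2dy.$$

Finally, partition $[0,1]^d\times R$ into equal cubes with side between $1/(2T\omega)$ and $1/(T\omega)$. On each cube contained in $\mathcal S$, let $\hat D_\omega$ be the $L^2$ projection of $\hat f$ onto polynomials of degree less than $k$. Set $\hat D_\omega=0$ where $|y-p(x)|>T/\omega$.

For both methods, derivatives of $\hat D_\omega$ are taken within cubes. The estimates are substituted into (2.2) and the resulting equations are solved for $\theta$. The pilot surfaces come from finitely many repetitions of this step, as described in Section 3.2.

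## 3. Theoretical Results

### 3.1. Theorems

Let

$$R_n(q)=\inf_{\hat{\mathcal T}}\sup_{\mathcal P}E\|\hat{\mathcal T}-\mathcal T\|_{L^q([0,1]^d)},$$

where the supremum is over the models in $\mathcal P$ for which $\theta$ is $C^r$. The loss includes the boundary of the cube. Put

$$\nu^*=\min\{\beta,(d+1-\tau)/2\},\qquad\bar\nu=\max(\nu,\nu^*),\qquad\lambda_\infty=\frac{\gamma+\nu-r}{2\nu+d-1},$$

and, for $1\le q\le2$,

$$\lambda_q=\begin{cases}\dfrac{\gamma+\bar\nu-r}{2\bar\nu+d-1},&r\le\gamma,\\[3mm]\dfrac{\gamma+\nu-r}{\min\{2\nu+d-1,\ \max(4\nu-2+\tau,\ 2\nu+\nu\tau)\}},&r>\gamma.\end{cases}$$

**Theorem 3.1.** *Suppose that $\beta>1$, $r<\beta$, $q\in[1,2]\cup\{\infty\}$, Condition* (v) *holds and the constant $L$ in Conditions* (i)-(iv) *is sufficiently large.*

(a) *If $r<\gamma+\nu$, then $m$ and $s$ are $C^r$ throughout $\mathcal P$ and*

$$\lim_{n\to\infty}\frac{-\log R_n(q)}{\log n}=\min\Big\{\frac{\beta-r}{2\beta+d},\ \lambda_q\Big\}.$$

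(b) *If $r\ge\gamma+\nu$, then $\liminf R_n(q)>0$, even if $m$ and $s$ are known to be infinitely differentiable.*

**Corollary 3.1.** *Fix $\Psi,d,r,\nu$ and $q$. Under the conditions of Theorem* 3.1*, the minimax exponent equals $(\beta-r)/(2\beta+d)$ for every $\beta>\max(1,r)$ if and only if $2(\gamma-r)\ge d-1$.*

**Proof.** If the inequality holds, then $r\le\gamma$ and $\lambda_q\ge1/2$. If it fails, then either (b) applies or $\lambda_q$ stays below $1/2$ uniformly in $\beta$. To see the latter, note that $\bar\nu\le\max\{\nu,(d+1)/2\}$, and that the denominator for $r>\gamma$ is at least $2\nu$. Since $(\beta-r)/(2\beta+d)\to1/2$ as $\beta\to\infty$, the result follows.

The exponents come from a scale-by-scale description of the risk. Put $S_r=n^{-(\beta-r)/(2\beta+d)}$ and

$$\mathcal E_\omega=\begin{cases}\min\{\omega^{-\nu},(\omega^{d-1}/n)^{1/2}\},&q=\infty,\\ \min\{\omega^{-\nu},(\omega^{d-1}/n)^{1/2},\delta_\omega\},&1\le q\le2,\end{cases}\qquad\rho_r=S_r+\sup_{\omega\ge1}\omega^{r-\gamma}\mathcal E_\omega.\tag{3.1}$$

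**Theorem 3.2.** *Let $\beta>1$, $r<\min(\beta,\gamma+\nu)$ and $q\in[1,2]\cup\{\infty\}$. Then $m$ and $s$ are $C^r$ throughout $\mathcal P$, and $R_n(q)=O(n^\epsilon\rho_r)$ for every $\epsilon>0$. If also* (v) *holds and $L$ is sufficiently large, then $R_n(q)\ge c\rho_r/\log n$ for all large $n$.*

To deduce Theorem 3.1(a), put $\omega=n^w$. We must minimise $(\gamma-r)w-\log_n\mathcal E_\omega$ over $w\ge0$. This function is piecewise linear and eventually increasing. Its value $1/2$ at $w=0$ exceeds the exponent of $S_r$, so only the breakpoints matter.

For $q=\infty$, $-\log_n\mathcal E_\omega$ is the maximum of the lines $\nu w$ and $\{1-(d-1)w\}/2$. They meet at $w=1/(2\nu+d-1)$, which gives $\lambda_\infty$.

For $q\le2$, the third term can matter only when $w\le1/(2+\tau)$. There it contributes the line $\{1+(2-\tau)w\}/4$ if $\tau\le2$, and the constant $1/(2+\tau)$ if $\tau\ge2$. This third line has slope in $[0,1/2]$. It meets the second line at $w_1=1/(2\nu^*+d-1)$, at height $\nu^*w_1$, and meets the first at $w_2=1/\max(4\nu-2+\tau,2\nu+\nu\tau)$. It therefore changes the maximum exactly when $\nu<\nu^*$, and then does so on $(w_1,w_2)$. The minimum over $[w_1,w_2]$ is at $w_1$ if $r\le\gamma$, and at $w_2$ if $r\ge\gamma+1$. This gives $\lambda_q$.

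It remains to prove Theorem 3.2 and Theorem 3.1(b).

### 3.2. Proof of the upper bound

We write $a\preceq b$ if $a\le C_\epsilon T^Cb$ for large $n$, uniformly over $\mathcal P$, with the power $C$ independent of $\epsilon$. By (iii) and $\nu-1$ integrations by parts, for $y\in I_1$ and $u>0$,

$$P\{|G(x)-y|\le u\}\le Cu,\qquad|D_\omega(x,y)|\le C\omega^{-\nu}.\tag{3.2}$$

In the next three lemmas, $\partial^\alpha$ is a derivative in $(x,y)$ with $|\alpha|\le r$.

**Lemma 3.1.** *Let $k\ge\beta$ be any integer. On each cube in $[0,1]^d\times I_1$ of side $b\le1/\omega$, there is a polynomial $P$ of degree less than $k$ such that*

$$|\partial^\alpha(D_\omega-P)|\le C_kb^{-|\alpha|}\{b^\beta+\omega^{-1}(\omega b)^k\}.\tag{3.3}$$

*Moreover, for every $\eta>0$ and $y\in I$,*

$$|\partial^\alpha D_\omega|+\omega^{-1}|\partial_y\partial^\alpha D_\omega|\le C_\eta\,\omega^{|\alpha|-\min(\nu,\beta)+\eta}.\tag{3.4}$$

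**Proof.** Let $(x_0,y_0)$ be a corner of the cube. On the unit cube, put $V(u,u')=\omega\{G(x_0+bu)-y_0-bu'\}$, and let $V_0$ be its Taylor polynomial of degree $\lceil\beta\rceil-1$. Then $\|V-V_0\|_{C^r}\le C\omega b^\beta$. The derivatives of $V_0$ of order $j\ge1$ are bounded by $C\omega b^j\le C(\omega b)^j$.

By the chain rule, $\|\varphi(V)-\varphi(V_0)\|_{C^r}\le C\omega b^\beta$, and $\varphi(V_0)$ is within $C(\omega b)^k$ in $C^r$ of its Taylor polynomial of degree $k-1$. Both $\varphi(V)$ and $\varphi(V_0)$ vanish identically unless $|G(x_0)-y_0|\le C/\omega$, an event of probability at most $C/\omega$. Taking expectations and rescaling gives (3.3).

Now take $b=\omega^{-1-\eta/(r+1)}$ and $k$ large. By (3.2) and (3.3), $|P|\le C\omega^{-\min(\nu,\beta)}$ on the cube. Equivalence of norms on polynomials bounds $\partial^\alpha P$ by $Cb^{-|\alpha|}$ times this quantity. This bounds the first term of (3.4). For the second, replace $\varphi$ by $\varphi'$. ∎

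**Lemma 3.2.** *For $\omega\le n^{1/(d+1)}$, the local polynomial fit satisfies*

$$\Big\{E\sup_{x,\ y\in I}|\partial^\alpha(\hat D_\omega-D_\omega)|^2\Big\}^{1/2}\preceq S_{|\alpha|}+\omega^{|\alpha|}(\omega^{d-1}/n)^{1/2}.$$

**Proof.** We have $b\ge T^{-1}n^{-1/(d+1)}$, so $nb^d\ge T^{-d}n^{1/(d+1)}\ge T^{-d}\omega$. Let $z(x)$ be the vector of rescaled monomials on a cube, set to zero outside it. By (i) and Bernstein's inequality, all the matrices $(nb^d)^{-1}\sum z(X_i)z(X_i)^T$ have eigenvalues in a fixed compact subinterval of $(0,\infty)$, except with probability $O\{\exp(-n^c)\}$. The exceptional event contributes negligibly.

The vectors $z(X_i)[\varphi\{\omega(Y_i-y)\}-D_\omega(X_i,y)]$ are bounded and centred, have variance at most $Cb^d/\omega$, and are $C\omega$-Lipschitz in $y$. Apply Bernstein's inequality over all cubes and a grid of $y$ values of mesh $n^{-3}$. The largest stochastic error in the fitted coefficients then has root mean square at most

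$$C\log n\,\{(n\omega b^d)^{-1/2}+(nb^d)^{-1}\}\preceq(n\omega b^d)^{-1/2}.$$

The fit reproduces polynomials, so (3.3) bounds its bias, with $(\omega b)^k\le1/n$. Each $x$ derivative costs a factor $1/b$. Each $y$ derivative replaces $\varphi$ by $-\omega\varphi'$, and $\omega\le1/b$. The error is therefore

$$\preceq b^{-|\alpha|}\{b^\beta+(n\omega b^d)^{-1/2}\}.$$

This is $\preceq S_{|\alpha|}$ when $\omega\le\omega_S$, and $\preceq\omega^{|\alpha|}(\omega^{d-1}/n)^{1/2}$ when $\omega>\omega_S$. ∎

**Lemma 3.3.** *Suppose that* (2.3) *holds and that $p$ is nonrandom with Lipschitz constant at most $C$. Then the band fit satisfies*

$$\Big\{E\int\sup_{|y-p(x)|\le T/\omega}|\partial^\alpha(\hat D_\omega-D_\omega)(x,y)|^2dx\Big\}^{1/2}\preceq\omega^{|\alpha|}\delta_\omega.$$

**Proof.** Since $\delta\ge\omega_S^{-\beta}\ge n^{-1/2}$, (2.3) implies $\omega_S<\omega<n^{1/2}$. Hence $\delta\ge\omega^{-\beta}$ and every $\ell_t\ge1/(2\omega)$. For small $\epsilon$ the band lies in $[0,1]^d\times I_1$. Write $\|f\|^2=\omega\int_{\mathcal S}f^2$.

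*Step 1: approximation.* Let $G_t$ be the piecewise Taylor approximation to $G$ on the cubes of side $\ell_t$, with coefficients rounded to multiples of $1/n$. Then $|G-G_t|\le C\ell_t^\beta$. Put

$$g_0=\varphi\{\omega(G_0-y)\},\qquad g_t=\varphi\{\omega(G_t-y)\}-\varphi\{\omega(G_{t-1}-y)\}.$$

We have $|g_t(x,y)|\le C\omega\ell_t^\beta I\{|G(x)-y|\le C/\omega\}$. Thus (3.2) gives, on $\mathcal S$,

$$Eg_t^2\le C\omega\ell_t^{2\beta},\qquad\Big|D_\omega-\sum_tEg_t\Big|\le C\delta.$$

For each $t$, average $M_t$ independent copies of $g_t$, using new copies at each level. Let $f$ be the sum of these averages. Then $E\|f-D_\omega\|^2\le CT\delta^2\log n$.

Each copy of $g_t/M_t$ is a sum of atoms, one for each cube $Q$ of side $\ell_t$. Let $x_Q$ be the centre of $Q$. Because $G$ and $p$ are Lipschitz, the atom on $Q$ vanishes on $\mathcal S$ unless

$$|G(x_Q)-p(x_Q)|\le C(\ell_t+T/\omega)\le CT\ell_t.$$

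By (3.2), this has probability at most $CT\ell_t$. The expected number of atoms needed to represent $f$ on $\mathcal S$ is therefore at most

$$CT\sum_tM_t\ell_t^{1-d}\le CT(\log n)\,\omega\delta^{-2}\max(\omega^{\tau-2},\delta^{2-\tau})\le CT(\log n)\,n\omega\delta^2.$$

The last step uses the definition of $\delta_\omega$. By Markov's inequality, some realisation has both its squared error and its number of atoms within three times these bounds. Truncation does not increase the error, by (3.2). There are at most $n^C$ atoms, so

$$\min_{\mathcal N}\|f-D_\omega\|^2\preceq\delta^2,\qquad1+\log|\mathcal N|\preceq n\omega\delta^2.\tag{3.5}$$

*Step 2: selection.* Put $Z(y)=\varphi\{\omega(Y-y)\}$. For $f\in\mathcal N$, the excess loss of one observation is

$$\xi_f=\omega\int_{|y-p(X)|\le2T/\omega}(D_\omega-f)(2Z-f-D_\omega)\,dy,$$

with $f$ and $D_\omega$ evaluated at $(X,y)$. By (i), $E\xi_f$ is within constant factors of $\|f-D_\omega\|^2$.

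Since $|f|+|D_\omega|\le C/\omega$ and $\omega\int|Z|\le C$, we have $|\xi_f|\le CT/\omega$. Since $E\{Z(y)^2|X\}\le C/\omega$, the Cauchy-Schwarz inequality gives $E\xi_f^2\le(CT/\omega)E\xi_f$. By Bernstein's inequality, with probability at least $1-2e^{-u}$, every sample mean of $\xi_f$ is within

$$\tfrac12E\xi_f+CT(\log|\mathcal N|+u)/(n\omega)$$

of $E\xi_f$. Comparing $\hat f$ with the minimiser in (3.5) and integrating over $u$ gives $E\|\hat f-D_\omega\|^2\preceq\delta^2$.

*Step 3: derivatives.* Let $b\asymp1/(T\omega)$ be the side of the projection cubes. Every such cube $\mathcal Q$ meeting $\{|y-p(x)|\le T/\omega\}$ lies in $\mathcal S$. By (3.3), $b^\beta\le\delta$ and equivalence of norms on polynomials,

$$\sup_{\mathcal Q}|\partial^\alpha(\hat D_\omega-D_\omega)|^2\le Cb^{-2|\alpha|}\Big\{b^{-d-1}\int_{\mathcal Q}(\hat f-D_\omega)^2+\delta^2\Big\}.$$

In each column of cubes, bound the largest of these integrals by their sum. Integration over $x$ then gives at most $Cb^{-2|\alpha|}(T\|\hat f-D_\omega\|^2+\delta^2)$, as required. ∎

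**Combining the scales.** For $\omega\le\omega_S$ use the local polynomial fit. For larger $\omega$ use zero, the local polynomial fit or the band fit according as the first, second or third term attains the minimum in (3.1). Break ties in favour of the earlier term. The local polynomial fit is then used only for $\omega\le n^{1/(d+1)}$, and the band fit only under (2.3). So $O(\log n)$ components are estimated.

Put $\mu=\min(1,\beta-r)$. Since $\gamma+\nu-r$ is a positive integer, $\gamma+\min(\nu,\beta)-r\ge\mu$. By (3.4), the series (2.2) converges in $C^r$. Summing $\omega^{-\mu+\eta}\min(1,\omega|\theta-\theta'|)$ over the scales shows that, for $0<\eta<\mu$, the derivatives of $\Lambda$ in $(x,\theta)$ satisfy

$$|\partial^\alpha\Lambda(x,\theta)-\partial^\alpha\Lambda(x,\theta')|\le C_\eta|\theta-\theta'|^{\mu-\eta},\qquad|\alpha|\le r.\tag{3.6}$$

A component estimated by zero has $\omega>\omega_S$ and $\mathcal E_\omega=\omega^{-\nu}$. By (3.4), its contribution to $\partial^\alpha\Lambda$ is at most

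$$C\omega^\eta(\omega^{|\alpha|-\gamma}\mathcal E_\omega+\omega^{|\alpha|-\beta})\le C\omega^\eta\rho_{|\alpha|}.$$

For small $\eta$, the components with $\omega>n^{2/\mu}$ contribute $O(1/n)$ in total. All omitted components together therefore contribute $\preceq\rho_{|\alpha|}$.

**Estimating $m$ and $s$.** By (2.1), (3.2) and the Lipschitz continuity of $G$, $\Lambda$ is Lipschitz in $(x,\theta)$. By (iv), $\theta(x)$ is then Lipschitz with a known constant. Let $\hat\Lambda$ be (2.2) with the estimated components, and let $\hat\theta(x)$ minimise $|\hat\Lambda(x,\cdot)|$ over a grid in $\Theta$ of mesh $1/n$. If $\theta^*(x)$ is the grid point nearest to $\theta(x)$, then (iv) gives

$$L^{-1}|\hat\theta(x)-\theta(x)|\le|(\hat\Lambda-\Lambda)(x,\hat\theta(x))|+|(\hat\Lambda-\Lambda)(x,\theta^*(x))|+C/n.\tag{3.7}$$

For $q=\infty$ no band fits occur, and (3.7) gives $(E\|\hat\theta-\theta\|_\infty^2)^{1/2}\preceq\rho_0$.

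For $q\le2$, split the sample into $\lceil2/\epsilon\rceil+1$ blocks of nearly equal size. The lemmas apply to each block with different constants. Given a Lipschitz pilot $\tilde\theta=(\tilde m,\tilde s)$ from earlier blocks, use the next block, with $p=\tilde m+\tilde su_l$ for the terms of (2.2) belonging to knot $u_l$. Outside its band, the error of a band fit is $|D_\omega|\le C/\omega\le C|y-p(x)|/T$. Hence, for all $\theta'\in\Theta$,

$$|(\hat\Lambda-\Lambda)(x,\theta')|\le V(x)+\frac{C\log n}{T}|\theta'-\tilde\theta(x)|,\qquad(E\|V\|_2^2)^{1/2}\preceq\rho_0.$$

Insert this in (3.7) and absorb the resulting multiple of $|\hat\theta-\theta|$ on the left. We obtain

$$|\hat\theta-\theta|\le C(V+n^{-1})+\frac{C\log n}{T}|\tilde\theta-\theta|.$$

Now project $\hat\theta$ in $L^2$ onto the closed convex set of $\Theta$-valued functions with the known Lipschitz constant. This does not increase its error and supplies the next pilot. Starting from $\theta_0$, after $\lceil2/\epsilon\rceil$ steps we have a Lipschitz estimate $\hat\theta$ with $(E\|\hat\theta-\theta\|_2^2)^{1/2}\preceq\rho_0$.

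**Estimating derivatives.** Let $r\ge1$. By (iv), the singular values of $\partial_\theta\Lambda(x,\theta(x))$ are at least $1/L$. By the implicit function theorem, $\theta$ is $C^r$, and $\mathcal T(x)$ is a fixed rational function of the $\partial^\alpha\Lambda(x,\theta(x))$, $|\alpha|\le r$. Its denominator is a power of $\det\partial_\theta\Lambda$, so it is Lipschitz on a compact set containing all possible arguments. Extend it to a globally Lipschitz function.

Substitute $(\partial^\alpha\hat\Lambda)(x,\hat\theta(x))$ for its arguments. For $q\le2$, compute $\hat\Lambda$ from the last block with pilot $\hat\theta$, so that evaluation takes place at the centres of the bands. By Lemmas 3.2 and 3.3, (3.6) and Jensen's inequality, the risk is $\preceq\rho_r+\rho_0^\mu$.

If $\mu=1$, use $\rho_0\le\rho_r$. Otherwise $\mu=\beta-r$, and $\rho_0\le S_0+n^{-1/(d+1)}\le2n^{-1/(2\beta+d)}$ gives $\rho_0^\mu\le2S_r$. Since $\epsilon$ is arbitrary, the upper bound follows. ∎

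### 3.3. Proof of the lower bounds

We take $X$ uniform, and write $\mathcal T$ as $\partial^\alpha$ of one component of $\theta$, with $|\alpha|=r$.

We need a perturbation fact. Suppose that $V:\Theta\to R^2$ has sufficiently small supremum and Lipschitz constant. Then $\Lambda_0+V$ has a unique zero $\theta_V$, and

$$|\theta_V-\theta_0|\le C\sup|V|,\qquad|\Lambda_0(\theta)+V(\theta)|\ge c|\theta-\theta_V|.\tag{3.8}$$

Indeed, $\theta\mapsto\theta-M^{-1}(\Lambda_0+V)(\theta)$ is a contraction of a small fixed ball around $\theta_0$, and $|\Lambda_0|$ is bounded below outside that ball.

The next lemma builds models in which curves of many slopes are displaced so that their effects concentrate at the knot $u_0$.

**Lemma 3.4.** *There are constants $c_0,\omega_0>0$ and a smooth compactly supported probability density $K_0$ on $R^d$ with the following property. Suppose that*

$$\omega\ge\omega_0,\qquad\omega^{-1}\le h\le1,\qquad1\le J\le\lceil(h\omega)^{d-1}\rceil,\qquad0<A\le c_0\min(h^\beta,\omega^{-1}),$$

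*with $J$ an integer. Then, for $L$ sufficiently large, there are models $P_a$ which satisfy* (i), (ii) *and* (iv) *and have $\theta_a\in C^\infty$. They are indexed by finite vectors $a$ with entries in $[-2,2]$, and have two further properties.*

(a) *If $A\omega^\nu\le1$, then* (iii) *holds for all $a$. If $\omega\le n$ and $A\omega^\nu J^{-1/2}\log n\le1$, then* (iii) *holds with probability $1-o(1)$ when the entries of $a$ are independent and symmetric.*

(b) *Put $\bar{\mathcal T}_a(x)=\int\mathcal T_a(x+u/\omega)K_0(u)du$. For each $x\in[1/4,3/4]^d$ there is a zero-one vector $a^x$ with $J$ ones such that, for $\|a\|_\infty\le1$, $0<t\le1$ and $a'=a+ta^x$,*

$$\mathrm{Hel}^2(P_a,P_{a'})\le Ct^2A^2h^{d-1}/J,\qquad|\bar{\mathcal T}_{a'}(x)-\bar{\mathcal T}_a(x)|\ge c\,tA\omega^{r-\gamma}.\tag{3.9}$$

*Here* Hel *is the Hellinger distance for one observation.*

**Proof.** *Step 1: ingredients.* Let $Q(z)=F_0^{-1}\{F_0(u_0)+z\}$ on $\mathcal Z=(-F_0(u_0),1-F_0(u_0))$. Choose $z_0>0$ so that $Q$ is smooth on a neighbourhood of $[-4z_0,4z_0]$ and takes no knot other than $u_0$ as a value there. Take a smooth cutoff $\zeta_0$ supported in $(-4z_0,4z_0)$ and equal to one on $[-3z_0,3z_0]$. Take another, $\zeta_1$, supported in $(-z_0,z_0)$ and equal to one near zero.

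Let $w$ be a smooth even density supported on $\sigma_0\le|\sigma|\le2\sigma_0$, where $2\sigma_0d^{1/2}\|\zeta_0'\|_\infty\le1/4$. Let $\phi$ have a nonzero, nonnegative, even, smooth Fourier transform supported on $1\le|\eta|\le2$. Put

$$\Phi(u,z)=\int w(\sigma)\phi(z-\sigma u)d\sigma=\frac1{2\pi}\int\hat\phi(\eta)\hat w(\eta u)e^{i\eta z}d\eta.$$

The second expression shows that $\Phi$ is a Schwartz function on $R^2$. The first shows that $\Phi(\cdot,z)$ has no frequencies of modulus less than $\sigma_0$.

The Schwartz function $U(u)=\Phi(u,0)$ has $U(0)>0$, so $U^{(r)}$ is not identically zero. Choose $u_*$ and $\ell_*>0$ such that $U^{(r)}$ has no zero on $|u-u_*|\le2\ell_*$. Take $K_0$ supported on $|u|\le\ell_*$. Let $B$ be a real Schwartz function on $R^d$, positive on $|u|\le d$, whose Fourier transform is supported in the unit ball.

Put $H=Kh$. We choose the constant $K$ large, and then $c_0$ and $1/\omega_0$ small. For large $K$ there are $J$ unit vectors $v$, with all coordinates at least $1/(2d^{1/2})$, separated by at least $4/(\sigma_0H\omega)$. For each $v$, take a rectangular lattice with spacing $\ell_*/\omega$ along $v$ and spacing $H$ in the perpendicular directions. Retain the lattice points $\xi$ within distance $dH$ of $[0,1]^d$. The entries of $a$ are indexed by the pairs $(v,\xi)$.

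*Step 2: the curves.* Define

$$W_{v,\sigma}(x,u)=A\sum_\xi a_{v,\xi}\,B\{(x-\xi)/H\}\,\phi^{(\gamma)}\{\omega(u+\sigma v^T\xi)\}.$$

The decay of $B$ controls the sum perpendicular to $v$. The decay of $\phi$, with $|\sigma|\ge\sigma_0$, controls it along $v$. Hence, for all $i$ and $j$,

$$|\partial_x^i\partial_u^jW_{v,\sigma}|\le C_{ij}Ah^{-|i|}\omega^j.\tag{3.10}$$

Independently draw $v$ uniformly from the $J$ directions, $\sigma$ from $w$, and $Z_0$ uniformly from $\mathcal Z$. Let $Z(x)$ be the solution $z$ of

$$z-\zeta_0(z)\sigma v^Tx+\zeta_1(z)W_{v,\sigma}(x,z-\sigma v^Tx)=Z_0,\tag{3.11}$$

and put $G(x)=Q\{Z(x)\}$. For small $c_0$ the left side of (3.11) has $z$ derivative at least $1/2$, so $Z$ is well defined.

Let $Z^0$ be the solution when $W=0$. It has bounded derivatives of every order. Where $|Z^0|>z_0$, we have $Z=Z^0$. Where $|Z^0|<2z_0$, we have $Z^0=Z_0+\sigma v^Tx$, and $e=(Z-Z^0)/A$ solves

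$$e+A^{-1}\zeta_1(Z_0+\sigma v^Tx+Ae)\,W_{v,\sigma}(x,Z_0+Ae)=0.$$

By (3.10), the second term has bounded derivatives of every order in $(x/h,e)$, and its $e$ derivative is at most $Cc_0\le1/2$ in modulus. Implicit differentiation gives

$$|\partial^i(Z-Z^0)|\le C_iAh^{-|i|}\le C_ih^{\beta-|i|}$$

everywhere. Thus $\|Z\|_\beta\le C$. Each curve $Z$ either is constant or stays in $[-4z_0,4z_0]$, so (ii) holds.

*Step 3: the conditional distribution.* Average (3.11) over $v$ and $\sigma$. Since $w$ is even,

$$P\{Z(x)\le z\}=F_0(u_0)+z+\Delta_a(x,z),$$

where

$$\Delta_a=\zeta_1(z)\frac{A}{J\omega^\gamma}\sum_{v,\xi}a_{v,\xi}\,\partial_z^\gamma\Pi_{v,\xi},\qquad\Pi_{v,\xi}(x,z)=B\{(x-\xi)/H\}\,\Phi\{\omega v^T(x-\xi),\omega z\}.$$

For each $v$ and $j$, $\sum_\xi|\partial_z^j\Pi_{v,\xi}|\le C\omega^j$. Thus $|\partial_z^j\Delta_a|\le CA\omega^j$, which proves the first part of (a).

Also $\sum_{v,\xi}|\partial_z^j\Pi_{v,\xi}|^2\le CJ\omega^{2j}$. For random $a$ and $j\le\nu$, Hoeffding's inequality therefore gives $|\partial_z^j\Delta_a|\le CAJ^{-1/2}\omega^j\log n$ at any given point, except with probability $2\exp(-c\log^2n)$. When $\omega\le n$, these functions have Lipschitz constants at most $n^C$. A union bound over a grid of polynomial size completes (a).

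Since $\Psi$ has bounded variation, $\Lambda_a(x,\cdot)-\Lambda_0$ has supremum at most $CA$ and Lipschitz constant at most $CA\omega\le Cc_0$. By (3.8), (iv) holds and

$$|\theta_a(x)-\theta_0|\le Cc_0/\omega.\tag{3.12}$$

The conditional density is smooth in $(x,y)$, so $\theta_a$ is smooth by the implicit function theorem.

*Step 4: the Hellinger distance.* Given $x$, choose for each $v$ a lattice point $\xi(v)$ with $|\omega v^T\{x-\xi(v)\}-u_*|\le\ell_*$ which is nearest to $x$ in the perpendicular directions. Let $a^x$ indicate these $J$ pairs.

For fixed $z$, the Fourier transform of $\Pi_{v,\xi}(\cdot,z)$ is supported within $1/H$ of $\{uv:|u|\ge\sigma_0\omega\}$. These sets are disjoint for different $v$. The selected functions are therefore orthogonal in $L^2(R^d)$, as are their $z$ derivatives. Moreover $\iint|\partial_z^j\Pi_{v,\xi}|^2\le C\omega^{2j-2}H^{d-1}$. It follows that

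$$\iint|\partial_z(\Delta_{a'}-\Delta_a)|^2dx\,dz\le Ct^2A^2h^{d-1}/J.$$

The conditional densities of $Z$ are at least $1/2$, which gives the first part of (3.9).

*Step 5: the change in the target.* Put $\Psi_\theta(z)=\Psi[\{Q(z)-m\}/s]$. For $\theta$ near $\theta_0$, its only singularity on the support of $\zeta_1$ is at $z(\theta)=Q^{-1}(m+su_0)$. The distribution $\partial_z^\gamma(\zeta_1\partial_z\Psi_\theta)$ is a bounded function plus a point mass at $z(\theta)$. That mass is $[Q'\{z(\theta)\}/s]^\gamma$ times the jump of $\Psi^{(\gamma)}$ at $u_0$. Denote its value at $\theta_0$ by $\mathbf j$.

Integrate by parts $\gamma+1$ times in $\int\Psi_\theta\,\partial_z(\Delta_{a'}-\Delta_a)dz$, and use $\int|\Pi_{v,\xi}|dz\le C/\omega$. For $\theta$ in the range (3.12) we have $\omega z(\theta)=O(c_0)$. Hence, uniformly in $x'$,

$$(\Lambda_{a'}-\Lambda_a)(x',\theta)=(-1)^{\gamma+1}tA\omega^{-\gamma}\{\mathbf j\,\bar\Pi(x')+O(c_0+\omega^{-1})\},$$

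where $\bar\Pi(x')=J^{-1}\sum_v\Pi_{v,\xi(v)}(x',0)$ is bounded. In the same range,

$$\Lambda_a(x',\theta')-\Lambda_a(x',\theta)=M(\theta'-\theta)+O(c_0|\theta'-\theta|).$$

Subtracting the equations for $\theta_{a'}$ and $\theta_a$ gives

$$\theta_{a'}(x')-\theta_a(x')=(-1)^\gamma tA\omega^{-\gamma}\{M^{-1}\mathbf j\,\bar\Pi(x')+O(c_0+\omega^{-1})\}.$$

Let $j_*$ be the relevant component of $M^{-1}\mathbf j$. It is nonzero by (v). In the remainder term, move the $r$ derivatives onto $K_0$. Then

$$|\bar{\mathcal T}_{a'}(x)-\bar{\mathcal T}_a(x)|=tA\omega^{r-\gamma}\Big|j_*\int K_0(u)\,\partial_u^\alpha\{\bar\Pi(x+u/\omega)\}du+O(c_0+\omega^{-1})\Big|.$$

The derivative in the integrand is the average over $v$ of

$$v^\alpha B[\{x+u/\omega-\xi(v)\}/H]\ U^{(r)}[\omega v^T\{x-\xi(v)\}+v^Tu]+O(1/K).$$

For large $K$ the argument of $B$ has norm at most $d$. The leading terms thus have a common sign and are bounded away from zero. Taking $K$ large, and then $c_0$ and $1/\omega_0$ small, proves the second part of (3.9). ∎

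**Uniform loss.** Take $h=1$, $J=\lceil\omega^{d-1}\rceil$, $A=c_0\mathcal E_\omega$, $a=0$ and $t=1$. Both models in (3.9) belong to $\mathcal P$, and their squared Hellinger distance is at most $C/n$. Le Cam's two point bound (Tsybakov (2009, Chapter 2)) gives $R_n(\infty)\ge c\,\omega^{r-\gamma}\mathcal E_\omega$ for $\omega\ge\omega_0$.

**Integrated loss.** It suffices to treat $q=1$. Let $\pi$ be the density under which the entries of $a$ are independent, each with density $\cos^2(\pi u/2)$ on $[-1,1]$. Take $t=J^{-1/2}/2$, and suppose that

$$nA^2h^{d-1}/J^2\le1\tag{3.13}$$

and that one of the conditions in Lemma 3.4(a) holds.

For fixed $x$, consider the two laws of $a$ and the sample given by

$$\pi(a)\,da\,P_a^n\qquad\text{and}\qquad\pi(a+ta^x)\,da\,P_{a+ta^x}^n.$$

Shifting one coordinate of the prior by $t$ gives Hellinger affinity at least $1-2t^2$. The two priors therefore have affinity at least $1-2Jt^2=1/2$. By (3.9) and (3.13), the sampling laws have affinity at least $(1-C/n)^n$. By Le Cam's inequality, the minimum of the two joint laws has total mass at least some $c>0$.

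Consider the Bayes absolute error of any estimator of $\bar{\mathcal T}_a(x)$, counting only models in $\mathcal P$. It can be computed under the first law with target $\bar{\mathcal T}_a(x)$, or under the second with target $\bar{\mathcal T}_{a+ta^x}(x)$. The excluded models have mass $o(1)$ under each law. Adding the two expressions and using (3.9) shows that this error is at least $c\,tA\omega^{r-\gamma}$.

The prior does not depend on $x$, and smoothing by $K_0$ does not increase $L^1$ error. Integration over $x\in[1/4,3/4]^d$ yields

$$R_n(1)\ge c\,AJ^{-1/2}\omega^{r-\gamma}.\tag{3.14}$$

For $\omega_0\le\omega\le n$, put $\delta=\mathcal E_\omega/\log n$, $J=\lceil n\delta^2h^{d-1}\rceil$ and $A=c_0\delta(J/2)^{1/2}$. Then (3.13) and the second condition in Lemma 3.4(a) hold. Also $J\le\lceil(h\omega)^{d-1}\rceil$, because $n\delta^2\le\omega^{d-1}$. It remains to choose $h$ so that $A\le c_0\min(h^\beta,1/\omega)$. Since $\delta\le\delta_\omega$, one of the following applies.

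- If $n\delta^4\le\omega^{\tau-2}$, take $h=\omega^{-1/\beta}$. Then $\delta^2J\le\delta^2+n\delta^4\omega^{-\tau}\le2\omega^{-2}=2h^{2\beta}$.
- If $n\delta^{2+\tau}\le1$, take $h=\max(\delta^{1/\beta},1/\omega)$. Then $J=1$ and $\delta\le\min(h^\beta,1/\omega)$.

In either case (3.14) gives $R_n(1)\ge c\,\omega^{r-\gamma}\mathcal E_\omega/\log n$.

When $r<\gamma+\nu$, the supremum in (3.1) may be restricted to $\omega\le n^{1/2}$, since $\mathcal E_\omega=\omega^{-\nu}$ beyond that point. For either loss, the scales $\omega<\omega_0$ contribute $O(n^{-1/2})=O(S_r)$.

**The classical term.** Use (1.1) with errors distributed as $F_0$, and let $h=n^{-1/(2\beta+d)}$. Perturb the relevant component of $\theta_0$ by

$$h^\beta\sum_{\xi\in\mathbb Z^d}a_\xi B_0(x/h-\xi),$$

where $B_0\in C_c^\infty(R^d)$ and $\partial^\alpha B_0=1$ on $[0,1]^d$. These models lie in $\mathcal P$ for large $n$, with (iv) following from (3.8). Since $(f_0')^2\le2\|f_0''\|_\infty f_0$, the function $f_0^{1/2}$ is Lipschitz.

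For each $x$, shifting one suitable coordinate by $1/2$ changes $\mathcal T(x)$ by $h^{\beta-r}/2$. The squared Hellinger distance is at most $Ch^{2\beta+d}=C/n$. The preceding prior argument gives $R_n(1)\ge cS_r$, and hence the same bound for every $q$. This completes the proof of Theorem 3.2.

**Proof of Theorem 3.1(b).** In (3.14) take $\omega=n$, $h=J=1$ and $A=c_0\omega^{-\nu}$. Every $P_a$ then belongs to $\mathcal P$ and has smooth $\theta_a$, and $R_n(1)\ge c\,n^{r-\gamma-\nu}\ge c$. ∎

### 3.4. Remarks

**Remark 1.** The score and the distribution enter (3.1) differently. Smoothness of the distribution reduces the signal at scale $1/\omega$ and leaves the noise unchanged. Smoothness of the score multiplies both by $\omega^{-\gamma}$. The noise in an $r$th derivative is $\omega^{r-\gamma+(d-1)/2}n^{-1/2}$, and Corollary 3.1 is the condition that this should not grow with $\omega$.

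**Remark 2.** The rates are not explained by the smoothness of the targets. The proof of Lemma 3.4 does not use $r<\beta$. Applying it with $r=\gamma+\nu+1$, $h=J=1$ and $A=c_0\omega^{-\nu}$ shows that no Hölder norm of order above $\gamma+\nu$ of the relevant component is bounded over $\mathcal P$. Theory based on that smoothness alone gives at most the exponent $(\gamma+\nu-r)/(2\gamma+2\nu+d)$. For $r<\gamma+\nu$ this is strictly smaller than $\lambda_\infty$.

**Remark 3.** The quantity $\tau=(d-1)/\beta$ arises in Step 1 of Lemma 3.3. A curve has to be described only where it approaches the pilot surface. On average this involves about $\ell^{1-d}$ of the $\ell^{-d}$ cubes of side $\ell$. One consequence is that, for $r\le\gamma$, smoothness of the distribution up to order $\nu^*$ does not improve the integrated exponent at all.

**Remark 4.** We have determined exponents only. Logarithmic factors, losses with $2<q<\infty$, adaptation to $\beta$ and $\nu$, and efficient computation of the band fit are not treated.

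## 4. Examples

Suppose that $\psi$ is odd, nonnegative on $(0,\infty)$ and not almost everywhere zero. Suppose that $\chi$ is even and nondecreasing on $(0,\infty)$, with $\chi(0+)<0<\chi(\infty)$. Mixing a narrow and a very wide bump gives a smooth symmetric density $f_0$, strictly unimodal on its support and positive at the knots, with $\int\chi\,dF_0=0$.

The first equation in (1.3) then forces $m=0$, the second forces $s=1$, and $M$ is diagonal and nonsingular. So (v) holds for $m$ if $\psi$ has order $\gamma$, and for $s$ if $\chi$ has order $\gamma$.

**• The median and the quartiles**

Take $\chi(u)=\mathrm{sign}(|u|-1)$. With $\psi(u)=\mathrm{sign}(u)$, the targets are the median and the median absolute deviation. With $\psi(u)=I(u>1)-I(u<-1)$, the quartiles are $m\pm s$ and the interquartile range is $2s$. In both cases $\gamma=0$. For a bounded density ($\nu=1$) and $\beta\ge(d-1)/2$, the $L^2$ exponent for $m$ and for $s$ is

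$$\min\Big\{\frac{\beta}{2\beta+d},\ \frac{d+1-\tau}{4d-2\tau}\Big\}.$$

For spatial data ($d=2$), the classical exponent fails exactly when $\beta>(3+\sqrt5)/2$. With a Lipschitz density ($\nu=2$) and $d\ge3$, the $L^2$ exponent for the gradient tends to $1/6$ as $\beta\to\infty$, whereas the uniform exponent tends to $1/(d+3)$.

**• Huber and bisquare scores**

The version of Huber's proposal 2 used by Welsh (1996) has $\psi(u)=\max\{-1.35,\min(1.35,u)\}$ and $\chi(u)=\min(u^2,4)-\text{constant}$. Both have order one. The classical exponent therefore holds for every $\beta$ for the regression and spread functions when $d\le3$, and for their first derivatives only when $d=1$.

The bisquare $\psi$, paired with a $\chi$ as above of order at least two, has $\gamma=2$. For its regression function the corresponding ranges are $d\le5$ and $d\le3$. Table 1 compares the three choices.

Table 1. Limits as $\beta\to\infty$ of the $L^2$ minimax exponents for $m$ ($r=0$) and its first derivatives ($r=1$) when $\nu=2$. The uniform exponent is in parentheses where it differs.

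| | $d=1$, $r=0$ | $d=1$, $r=1$ | $d=2$, $r=0$ | $d=2$, $r=1$ | $d=6$, $r=0$ | $d=6$, $r=1$ |
|---|---|---|---|---|---|---|
| Median | 1/2 | 1/4 | 2/5 | 1/5 | 7/24 (2/9) | 1/6 (1/9) |
| Huber | 1/2 | 1/2 | 1/2 | 2/5 | 3/8 (1/3) | 7/24 (2/9) |
| Bisquare | 1/2 | 1/2 | 1/2 | 1/2 | 11/24 (4/9) | 3/8 (1/3) |
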